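# Limits of Economics of Selection Procedures Beyond Normal Samples with Known Variances

Claude

*Autonomous unpublished manuscript*

Economics of selection procedures stop when no single alternative is worth sampling further. They were designed for normal samples with known variances, and have been carried to other models by solving the one-alternative problem exactly or by plugging in variance estimates. We show that both extensions can be far worse than a fixed sample size. We fix the priors and $k\ge2$ alternatives and let the cost $c$ of a sample tend to zero. For a one-parameter exponential family, with positive continuous prior densities on a common compact interval and no competitive standard, the exact procedure has penalty $c^{\rho+o(1)}$ for an explicit $\rho\le1/2$. It reaches the exponent $1/2$ of one-stage sampling if and only if the cube root of the variance function is convex on that interval. For Bernoulli samples with uniform priors, its penalty is $c^{(\ln4+o(1))/\ln\ln(1/c)}$. For normal samples with unknown variances and conjugate priors of a common shape, the expected opportunity cost of the recommended plug-in procedure decays only as a power of $\ln(1/c)$, which we identify.

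*Key words:* ranking and selection; Bayesian; stopping rules; lower bounds; exponential families; unknown variances

---

This paper concerns the decision to stop sampling when one of several alternatives must be selected and each sample has a price. Chick and Frazier (2012), building on Chernoff (1961), solve the problem of comparing one normal alternative with a known standard, up to a diffusion approximation. Their economics of selection procedures (ESPs) apply that solution to each alternative in turn, with the best of the other posterior means as the standard. Performance is measured by the *penalty*, which is the expected sampling cost plus the expected opportunity cost of the selection. ESPs had the smallest penalties in their experiments.

Section 6 of that paper looks beyond normal samples with known variances. It observes that the dynamic program applies to other distributions, and it recommends plug-in estimates when variances are unknown. Both directions have been pursued. Hay et al. (2012), following Tolpin and Shimony (2012), solve the one-alternative problems exactly and call the result the blinkered policy. It was the best policy in their experiments with Bernoulli samples. Chick et al. (2026) review the continued use of plug-in estimates.

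We ask how much these extensions leave to be gained. Section 1 gives two benchmarks: under moment conditions, one stage of equal allocation has penalty $O(c^{1/2})$, and elimination has penalty $O(c^{2/3})$. Section 2 finds the exponent of the exact ESP in any one-parameter exponential family, for priors on a compact interval. It never exceeds $1/2$, and it is strictly smaller for Bernoulli, Poisson, and exponential samples. In those three families it is zero when the priors have full support. Section 3 gives the precise rate in the Bernoulli model of Hay et al. (2012). Section 4 shows that the recommended plug-in procedure improves only logarithmically when $k\ge2$. It also shows that no allocation rule gives the plug-in stopping rule a polynomial rate, even when $k=1$.

Premature stopping under limited lookahead is a familiar concern (Frazier and Powell 2010), and Chick and Frazier (2012, §3) note that their rule may stop too early. We know of no published rates for the resulting loss in these models. Harding and Kandasamy (2025) bound a frequentist version of the penalty, but for an elimination procedure. Kim and Nelson (2006) show that updated variance estimates are asymptotically valid in indifference-zone procedures. Our results show that the economic criterion is less forgiving.

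Two known ideas enter the analysis. Schwarz (1962) describes Bayes stopping regions through Kullback–Leibler divergences. A weighted sum of two divergences measures the evidence that two means are correctly ordered (Garivier and Kaufmann 2016, Russo 2020). Our exponent compares the evidence that the ESP collects about each mean with the evidence that results about their order.

## 1. The Selection Problem and Two Benchmarks

Alternatives $i=1,\ldots,k$ have unknown means $U_i$, and a standard has known mean $U_0=m$. The alternatives are independent. Given its parameters, alternative $i$ produces independent copies of a sample $X_i$, each at cost $c_i=\lambda_ic$ with $\lambda_i>0$. A policy $\pi$ samples alternative $i(t)$ at each time $t<T$ and then selects $I(T)$. Its penalty is
$$R^\pi(c)=\mathrm E\Big[\sum_{t<T}c_{i(t)}+OC\Big],\qquad OC=\max_jU_j-U_{I(T)}.$$
Minimizing the penalty is equivalent to maximizing the expected net reward (Chick and Frazier 2012, Proposition 1).

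Throughout, $k$, $m$, the $\lambda_i$, and the priors are fixed, $c\to0$, and $L=\ln(1/c)$. We write $a\asymp a'$ when $a/a'$ is bounded above and below by positive constants.

The following bounds are routine and serve only for comparison. The second uses elimination in the manner of Paulson (1964).

**Proposition 1.** *Suppose that $U_1,\ldots,U_k$ have bounded prior densities.*

*(a) If each $\mathrm E(X_i-U_i)^2$ is finite and each $\mathrm E[|X_i-U_i|^3\mid U_i]$ is bounded on bounded sets, then a one-stage equal allocation has penalty $O(c^{1/2})$.*

*(b) If each $\mathrm E[(X_i-U_i)^8\mid U_i]$ is bounded, then some policy has penalty $O(c^{2/3})$.*

All proofs are in the appendix.

## 2. Selection with Samples from an Exponential Family

### 2.1. The Exact Procedure

Let $\mathrm E_t$ and $\mathrm P_t$ refer to the current posterior. Let $l_i$ be the number of samples taken from alternative $i$, let $\mu_i=\mathrm E_tU_i$, and set
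$$M_i=\max_{j\ne i}\mu_j,\qquad \Delta_i=|\mu_i-M_i|,$$
where the maximum includes the standard. The net gain from optimally sampling $i$ alone is
$$G_i=\sup_{\tau\ge0}\mathrm E_t\big[\max(\mu_i^{\tau},M_i)-c_i\tau\big]-\max(\mu_i,M_i).$$
Here $\tau$ is a stopping time and $\mu_i^\tau$ is the posterior mean after $\tau$ more samples.

The *exact ESP* samples an alternative with the largest $G_i$. It stops when every $G_i$ is zero and selects the largest posterior mean. This is the $\mathrm{ESP}_B,\mathrm{ESP}_b$ procedure with the diffusion replaced by the dynamic program that it approximates. It is also the blinkered policy, with ties resolved in favor of stopping. It is optimal when $k=1$. We write $R^{\rm ESP}(c)$ for its penalty.

### 2.2. The Exponent of the Penalty

Suppose that all samples come from one nondegenerate natural exponential family, indexed by its open interval of means. Let $V(u)$ be the sampling variance at mean $u$. The Kullback–Leibler divergence is
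$$K(x,y)=\int_x^y\frac{v-x}{V(v)}\,dv.$$
For $x<y$, and for an interval $J$ of means, define
$$\rho(x,y)=\min_{x\le z\le y}\left\{\frac{K(x,z)}{K(x,y)}+\frac{K(y,z)}{K(y,x)}\right\},\qquad \rho(J)=\inf_{x,y\in J,\ x<y}\rho(x,y).\tag{1}$$

To interpret (1), let the two best means be $y>x$. The ESP samples each of these alternatives until it has posterior probability of about $c$ of lying beyond the other's mean. That takes about $L/K(y,x)$ and $L/K(x,y)$ samples. But the order is also reversed if both estimates are partly wrong and the true means meet at some $z$ between them. That event has posterior probability of about $c^{\rho(x,y)}$.

**Proposition 2.** *Let $k\ge2$. Suppose that all priors are carried by a common interval $J$, have positive continuous densities on $J$, and have finite means.*

*(a) If $m<\sup J$, then $R^{\rm ESP}(c)\ge c^{\rho(J\cap(m,\infty))+o(1)}$.*

*(b) If $J$ is compact and $m\le\min J$, then $R^{\rm ESP}(c)=c^{\rho(J)+o(1)}$.*

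Both parts of Proposition 1 apply under the assumptions of Proposition 2(b).

### 2.3. Comparison with One-Stage Sampling

Whether the ESP keeps pace with a fixed sample size depends only on the shape of $V$.

**Proposition 3.** *For every nondegenerate interval $J$, $\rho(J)\le1/2$. Equality holds if and only if $V^{1/3}$ is convex on $J$.*

The squared skewness of a sample is $(V')^2/V$, and its excess kurtosis is $(V')^2/V+V''$. The convexity condition therefore says that the excess kurtosis is at least $5/3$ times the squared skewness throughout $J$. The normal family, with constant $V$, and the inverse Gaussian family, with $V(u)\propto u^3$, meet the condition with equality. The normal family is thus a best case for the exponent. The usual models for successes, counts, and waiting times fail the condition everywhere.

**Proposition 4.** *Let the samples be Bernoulli, Poisson, or exponential. Then $\rho(J)<1/2$ for every nondegenerate interval $J$. If the assumptions of Proposition 2(a) hold with $J$ equal to the whole mean space, then $R^{\rm ESP}(c)=c^{o(1)}$.*

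For example, Bernoulli samples give $\rho(0.1,0.9)\approx0.42$, $\rho(0.01,0.99)\approx0.28$, and $\rho(0.001,0.999)\approx0.20$.

## 3. Special Case: Bernoulli Samples with Uniform Priors

When the exponent is zero, Proposition 2 does not say how slowly the penalty decays. We determine the rate for the model that Hay et al. (2012) used to test the procedure.

**Proposition 5.** *For Bernoulli samples with $k\ge2$, uniform priors on $[0,1]$, and $m\le0$,*
$$R^{\rm ESP}(c)=\exp\left\{-(\ln4+o(1))\frac{L}{\ln L}\right\}.$$

The optimal penalty here is $O(c^{2/3})$ by Proposition 1(b). The ESP's penalty is therefore larger than necessary by a factor of at least $c^{-2/3+o(1)}$.

The loss comes from data that look decisive. Suppose that one alternative has $n$ successes in $n$ trials and another has $n$ failures. Each has posterior probability of about $n^{-n}$ of lying beyond the other's posterior mean, so sampling ends near $n=L/\ln L$. The probability that they are wrongly ordered is then still about $4^{-n}$.

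## 4. Plug-In Procedures When Variances Are Unknown

We now take the model of Chick and Frazier (2012, §6.1) with a common shape parameter $\xi_0>1$. Samples are normal with unknown variance $\varsigma_i$, and
$$\varsigma_i\sim\mathtt{InvGamma}(\xi_0,\chi_{i,0}),\qquad U_i\mid\varsigma_i\sim\mathtt{Normal}(\mu_{i,0},\varsigma_i/\eta_{i,0}).$$
Set $\nu=2\xi_0$. After $l_i$ samples with average $\bar x_i$, the hyperparameters are $\xi_i=\xi_0+l_i/2$, $\eta_i=\eta_{i,0}+l_i$, $\mu_i=(\eta_{i,0}\mu_{i,0}+l_i\bar x_i)/\eta_i$, and
$$\chi_i=\chi_{i,0}+\frac{\eta_{i,0}l_i}{2\eta_i}(\bar x_i-\mu_{i,0})^2+\frac12\sum_{j\le l_i}(x_{i,j}-\bar x_i)^2.\tag{2}$$
The plug-in variance is $\hat\sigma_i^2=\chi_i/(\xi_i-1)$. The posterior of $U_i$ is a Student distribution with $\nu+l_i$ degrees of freedom and variance $v_i=\hat\sigma_i^2/\eta_i$.

Let $b$ be the standardized optimal boundary, and put $\zeta(s)=b(s)/\sqrt s$. Call alternative $i$ *active* if
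$$z_i\triangleq\frac{\Delta_i}{\sqrt{v_i}}<\zeta(s_i),\qquad s_i=\frac{\hat\sigma_i^{2/3}}{c_i^{2/3}\eta_i}.\tag{3}$$
This rearranges Equation (23) of Chick and Frazier (2012). The plug-in $\mathrm{ESP}_b$ stopping rule stops when no alternative is active, and the largest posterior mean is then selected. The recommended $\mathrm{ESP}_b$ allocation samples only active alternatives. So does the $\mathrm{ESP}_B$ allocation with the exact boundary.

We need only the growth of $\zeta$. For some $q\in(0,2)$ and some $C$,
$$\zeta(s)\le C(\ln(2+s))^{q/2}\ \text{ for all }s>0,\qquad \zeta(s)\ge(\ln s)^{q/2}/C\ \text{ for large }s.\tag{4}$$
The exact boundary satisfies (4) with $q=1$. Indeed, Chernoff (1965) shows that $\zeta(s)^2\sim3\ln s$ as $s\to\infty$. Also, $\zeta$ is nondecreasing, because rescaling turns the problem with variance $s$ into one with variance 1 and cost rate $s^{-3/2}$. The fitted boundary $\tilde b$ in Equation (16) of Chick and Frazier (2012), used for all $s$, satisfies (4) with $q=1.4$ by inspection.

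**Proposition 6.** *Suppose that sampling stops according to (3), with $\zeta$ satisfying (4).*

*(a) If $k\ge2$ and only active alternatives are sampled, then*
$$\mathrm E[OC]\asymp L^{-q(\nu-1/2)}.$$

*(b) For every $k\ge1$ there is a constant $C$ such that, for small $c$ and every allocation rule, the penalty is at least $\exp(-CL^{q/2}\ln L)=c^{o(1)}$.*

Proposition 1(a) applies to this model, because $\varsigma_i$ given $U_i$ is inverted gamma with shape $\xi_0+1/2>3/2$. Whatever the allocation, the plug-in rule is therefore worse than one-stage sampling by a factor of at least $c^{-1/2+o(1)}$.

Part (a) has a simple cause. A first observation of order $L^{q/2}$ can make every other alternative inactive before it is ever sampled. Under Student tails, both that observation and a still better rival have probabilities that are powers of $L$. The upper bound in part (a) concerns the opportunity cost only. We do not bound the plug-in procedure's sampling cost.

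## 5. Conclusion

Solving each one-alternative problem exactly does not ensure a good stopping rule for several alternatives. For the exponential-family models of Proposition 2(b), it at best matches the exponent of one-stage sampling. For Bernoulli, Poisson, and exponential samples with priors of full support, it has no polynomial rate. With plug-in variances, the polynomial rate is lost even for one alternative.

These results are asymptotic and do not contradict the published experiments. In particular, the unknown-variance experiments of Chick and Frazier (2012) have $\nu=20$, for which the events behind Proposition 6 are very rare. We have not determined numerically the costs at which one-stage sampling becomes preferable. The proofs suggest two safeguards when samples are cheap: test the leading alternatives jointly, and use the actual posterior tails.

## Appendix. Mathematical Proofs

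The letter $C$ denotes a positive constant that may change between occurrences. It does not depend on $c$ or on the posterior state. We take $c$ small and generate all samples in advance, so that $\mu_i(l)$, the posterior mean after $l$ samples of alternative $i$, is defined for every $l$.

**Proof of Proposition 1.** (a) Take $n$ samples from each alternative and select the largest sample mean, with $m$ as that of the standard. Let $\varepsilon_i$ be the error of the $i$th sample mean, with $\varepsilon_0=0$. Then
$$OC\le\sum_{i\ge1}\sum_{j\ne i}|U_i-U_j|\,\mathbf 1\{|U_i-U_j|\le2|\varepsilon_i|\}.$$
For $j\ge1$, $U_j$ has a bounded density and is independent of $(U_i,\varepsilon_i)$, so the term has expectation at most $C\mathrm E\varepsilon_i^2\le C/n$. For $j=0$, the part with $|U_i-m|>1$ contributes at most $4\mathrm E\varepsilon_i^2$. By the Marcinkiewicz–Zygmund and Markov inequalities, the rest contributes at most $C\int_0^1x\min\{1,(\sqrt n\,x)^{-3}\}\,dx\le C/n$. Take $n=\lceil c^{-1/2}\rceil$.

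(b) Let $N\asymp c^{-2/3}$ be a power of two. At stages $n=1,2,4,\ldots,N$, take $n$ fresh samples from each survivor. Discard those whose sample mean trails the best by more than $d_n=N^{1/4}n^{-3/4}$. Stop when one survivor remains, or select the best sample mean at stage $N$.

Now $\mathrm P(|\varepsilon_i|>x\mid U)\le C(nx^2)^{-4}$. At a stage $n<N$, the best surviving mean falls by at most $\sum_{i,j}(U_i-U_j)^+\mathbf 1\{\varepsilon_j-\varepsilon_i>d_n+U_i-U_j\}$. The expected fall is at most
$$C\int_0^\infty\frac{x\,dx}{n^4(d_n+x)^8}\le Cn^{1/2}N^{-3/2}.$$
These terms sum to $O(1/N)$, and the last stage loses $O(1/N)$ by part (a). Stage $2n$ is reached only if two sample means at stage $n$ are within $d_n$. That event has probability at most $Cd_n+C\int_{2d_n}^\infty(nx^2)^{-4}dx\le Cd_n$. The expected sampling cost is thus at most $Cc(1+\sum_nnd_n)\le Cc\sqrt N$. Q.E.D.

### Lemmas and Definitions for Proofs of Propositions 2 and 5

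Define the value of perfect information about alternative $i$ alone, and the posterior opportunity cost of stopping, by
$$W_i=\min\{\mathrm E_t(U_i-M_i)^+,\ \mathrm E_t(M_i-U_i)^+\},\qquad \mathrm{EOC}_t=\mathrm E_t\max_jU_j-\max_j\mu_j.$$
Jensen's inequality gives $G_i\le W_i\le\mathrm{EOC}_t$, and $W_i\le\mathrm E_t|U_i-\mu_i|$. Moreover, $G_i>0$ implies $W_i>c_i$.

Let $S_n$ be the first time at which the exact ESP either stops or chooses an alternative that already has $n$ samples. Let $A_n$ be the event that it does not stop at $S_n$. All sample counts at $S_n$ are at most $n$.

The first lemma is a policy improvement argument of the kind used for rollout algorithms (Bertsekas et al. 1997).

**Lemma 1.** *The exact ESP stops almost surely. For each bounded stopping time $S\le T$,*
$$R^{\rm ESP}(c)\le\mathrm E\Big[\sum_{t<S}c_{i(t)}+\mathrm{EOC}_S\Big].$$

**Proof of Lemma 1.** Let $\Phi_t=\max_j\mu_j+\max_iG_i$ be the largest of the one-alternative values. Sampling the maximizer $i$ leaves $M_i$ unchanged, so Bellman's recursion for that alternative gives $\Phi_t\le\mathrm E_t\Phi_{t+1}-c_i$. Thus $\Phi_t$ less the accumulated cost is a submartingale up to $T$.

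Because $\max_j\mu_j\le\Phi_t\le\mathrm E_t\max_jU_j$, the process $\Phi$ is uniformly integrable, and the expected total cost is finite. Apply optional sampling at $S$ and $T$, and note that $\Phi_T$ is the selected posterior mean. Q.E.D.

Lemmas 2 and 3 concern the settings of Propositions 2(b) and 5. In both, the means and prior densities are bounded, and each $M_i$ is the posterior mean of some $j\ge1$. Bounding the moment-generating function of a centered sample at $\pm1/(C\sqrt n)$ shows that an average $\bar X$ of $n$ samples satisfies
$$\mathrm P(\sqrt n\,|\bar X-U_i|>x\mid U_i)\le Ce^{-x/C}.\tag{5}$$
Call a density *flat* on an interval if it is positive there and varies by at most a constant factor.

**Lemma 2.** *Let $0<r\le1$. Let $B$ be the interval of length $4r$ adjacent to $M_i$ on the side away from $\mu_i$. If $\mathrm P_t(U_i\in B)\le c$, or if the posterior density of $U_i$ is flat on $B$, then $W_i\le C(G_i+cL^4/r^2)$.*

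**Proof of Lemma 2.** Suppose that $\mu_i\le M_i$; the other case is symmetric. Take $\lceil L^4/r^2\rceil$ samples and select $i$ if their average exceeds $M_i+r$. By (5), that average misses $U_i$ by more than $r$ with probability at most $c$. Hence
$$G_i\ge\mathrm E_t[U_i-M_i;\ U_i>M_i+2r]-CcL^4/r^2.$$
The remaining part of $W_i$ is at most $2r\,\mathrm P_t(M_i\le U_i\le M_i+2r)$. Under the first hypothesis this is at most $2c$. Under the second, comparing the two halves of $B$ bounds it by a constant times the displayed expectation. Q.E.D.

**Lemma 3.** *Let $A$ be an event determined at a bounded stopping time. Suppose that on $A$, at that time, $\max_jW_j\le d$ and $\Delta_i\le d$ for some $i\ge1$. Then $\mathrm P(A)\le Cd$.*

**Proof of Lemma 3.** Choose $j\ne i$ with $\mu_j=M_i$. Whether or not $i$ has the largest posterior mean, $\Delta_j\le\Delta_i$. Since $\mathrm E_t|U_i-M_i|=2W_i+\Delta_i$, we have $\mathrm E_t|U_i-\mu_j|\le3d$ and $\mathrm E_t|U_j-\mu_j|\le4d$. On $A$, some two means are therefore within $14d$ with posterior probability at least $1/2$. The prior probability of that event is at most $Cd$. Q.E.D.

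We next describe one alternative's posterior in the setting of Proposition 2(b). After $l$ samples with average $\bar x$, let $\hat u$ be the point of $J$ nearest to $\bar x$, and set
$$\delta=|\bar x-\hat u|,\qquad w=1/(1+\sqrt l+l\delta).$$
If $l=0$, take any $\hat u\in J$ and $\delta=0$. Let $\psi(u)$ be the log likelihood at $\hat u$ minus that at $u$.

With $d=|u-\hat u|$, the function $\psi$ increases away from $\hat u$ at rate $l(d+\delta)/V(u)$. Hence $\psi\asymp l(d^2+\delta d)$ on $J$. This gives the first two statements below, and the first gives the third, in which $f$ is the posterior density:
$$\frac d{Cw}-C\le\psi\le C\Big(1+\frac dw\Big)^2,\qquad \big|(\ln(1+\psi))'\big|\le\frac C{w+d},\qquad f\asymp\frac{e^{-\psi}}w.\tag{6}$$
We use three consequences.

- **(P1)** We have $|\mu-\hat u|\le Cw$ and $\mathrm P_t(|U-\mu|>xw)\le Ce^{-x/C}$. Since $f\le C/w$, the mean $\mu$ is at least $w/C$ from both ends of $J$.
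- **(P2)** Let $\Lambda$ be large, and let $B\subset J$ be an interval of length at most $4w/\Lambda^2$. Then either $\mathrm P_t(U\in B)\le e^{-\Lambda}$ or $f$ is flat on $B$. The former holds if $\inf_B\psi>\Lambda^2$. Otherwise (6) shows that $\psi$ varies by at most $C$ on $B$.
- **(P3)** If $z$ lies between $\hat u$ and $y\in J$, $y\ne\hat u$, then $\psi(z)\ge\psi(y)K(\hat u,z)/K(\hat u,y)$. This holds because the ratio of the derivatives of $\psi$ and $K(\hat u,\cdot)$ is $l(d+\delta)/d$, which is nonincreasing in $d$.

The next lemma is the main step in the upper bound.

**Lemma 4.** *In the setting of Proposition 2(b), let $0<\gamma<\rho(J)$. Then $\mathrm{EOC}_t\le C(\max_iW_i)^\gamma$ at every state.*

**Proof of Lemma 4.** Label an alternative with the largest posterior mean 1, so that $\mathrm{EOC}_t\le\sum_{j\ge2}\mathrm E_t(U_j-U_1)^+$. Label any other alternative 2, and set
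$$D=\mathrm E_t(U_2-U_1)^+,\qquad p=\max\{\mathrm E_t(U_2-\mu_1)^+,\ \mathrm E_t(\mu_2-U_1)^+\}\le\max_iW_i.$$
Suppose that $D/p^\gamma\to\infty$ along a sequence of states. Since $D$ is bounded, $\Lambda=\ln(1/p)\to\infty$. Reflecting the line exchanges the roles of the two alternatives, so we may assume $w_1\le w_2$. Along a subsequence, one of the following cases holds.

*Case 1: $w_1\le w_2/\Lambda^4$.* Let $r=\Lambda^2w_1$ and $B=J\cap[\mu_1-r,\mu_1+r]$. By (P1),
$$D\le C\,\mathrm P_t(U_1<\mu_1-r)+\mathrm E_t(U_2-\mu_1+r)^+\le3p+2r\,\mathrm P_t(U_2\in B).$$
By (P2), either $\mathrm P_t(U_2\in B)\le p$ or $f_2$ is flat on $B$. In the latter case, $p\ge w_1^2f_2(\mu_1)/C$, because $B$ contains $[\mu_1,\mu_1+w_1/C]$, while $r\,\mathrm P_t(U_2\in B)\le Cr^2f_2(\mu_1)$. Either way $D\le C\Lambda^4p$, a contradiction.

*Case 2: $w_1>w_2/\Lambda^4$.* Write $w=w_2$, $x=\hat u_2$, and $y=\hat u_1$. By (P1), the intervals $[\mu_1,\mu_1+w_1/C]$ and $[\mu_2-w_1/C,\mu_2]$ lie in $J$, within $Cw$ of $y$ and $x$, respectively. Also, $y-x\ge-Cw$.

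If $(y-x)/w$ is bounded along a subsequence, then $\psi_2$ is bounded on the first interval, so $p\ge w/(C\Lambda^8)$. Since $D\le Cw$ by (P1), this is a contradiction.

Hence $(y-x)/w\to\infty$. By (6), $1+\psi_2\le(1+o(1))(1+\psi_2(y))$ on the first interval. The corresponding bound with $\psi_1$ and $x$ holds on the second. With $Q=\min\{\psi_2(y),\psi_1(x)\}$, integrating over these intervals gives
$$p\ge\frac{w\,e^{-(1+o(1))Q}}{C\Lambda^8}.\tag{7}$$

For $u>v$ in $J$, let $z$ be the point of $[x,y]$ nearest to $u$. Monotonicity of the $\psi_i$ away from their minima, (P3), and (1) give
$$\psi_2(u)+\psi_1(v)\ge\psi_2(z)+\psi_1(z)\ge\rho(J)Q.$$
Fix $\gamma<\gamma'<\gamma''<\rho(J)$, and let $\epsilon=1-\gamma''/\rho(J)$. Since $u-v\le|u-x|+|v-y|$, (6) yields
$$D\le\frac{Ce^{-\gamma''Q}}{w_1w_2}\iint(|u-x|+|v-y|)\,e^{-\epsilon\psi_2(u)-\epsilon\psi_1(v)}\,du\,dv\le Cw\,e^{-\gamma''Q}.$$
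With (7) and $w\le1$, this gives $D\le C(\Lambda^8p)^{\gamma'}$, again a contradiction. Q.E.D.

**Proof of Proposition 2.** (a) Fix a sequence $c\to0$. Condition on true means $u_i$ in the interior of $J$ with $u_1>u_2>\max(m,u_3,\ldots,u_k)$. Fix a sample path on which all sample averages converge to the $u_i$.

The log likelihood per sample is unimodal and converges locally uniformly to a constant minus $K(u_i,\cdot)$. The prior has a positive density and a finite mean. It follows that, as $l_i\to\infty$,
$$\mathrm P_t(U_i\in B)=e^{-l_i(\min_BK(u_i,\cdot)+o(1))},\qquad \mathrm E_t(U_i-z)^+\le e^{-l_i(K(u_i,z)-o(1))}.\tag{8}$$
Here $B$ is any nondegenerate compact interval in the interior of $J$, and $z>u_i$ is any interior point. The analogous bound holds for $z<u_i$. In particular, $\mathrm E_t|U_i-u_i|\to0$. All values of all the $M_i$ on this path therefore lie in a compact interval $[a_-,a_+]$ in the interior of $J$.

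We first show that no alternative is neglected. Fix $n$, and consider the finitely many posteriors on this path with $l_i<n$. For each, martingale convergence gives a batch size after which the new posterior mean $\mu_i'$ satisfies $\mathrm E_t(\mu_i'-a_+)^+>0$ and $\mathrm E_t(a_--\mu_i')^+>0$. So there is $g>0$ such that, for small $c$, $G_i\ge g$ whenever $l_i<n$. There is also $n'$, independent of $c$, such that $G_i\le\mathrm E_t|U_i-\mu_i|<g$ whenever $l_i\ge n'$. Thus every alternative receives $n$ samples before the procedure stops and before any count exceeds $n'$.

Given $\epsilon>0$, take $n$ so large that from then on $M_1\le u_2+\epsilon$ and $M_2\ge u_1-\epsilon$. Alternative $i$ is sampled only if $W_i>c_i$. Applying (8) and letting $\epsilon\to0$ shows that the final counts satisfy
$$l_1\le\frac{(1+o(1))L}{K(u_1,u_2)},\qquad l_2\le\frac{(1+o(1))L}{K(u_2,u_1)}.$$
All counts tend to infinity, so alternative 1 is selected for small $c$. For $z\in[u_2,u_1]$ and small $\epsilon$,
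$$\mathrm{EOC}_T\ge\epsilon\,\mathrm P_T(U_1\in[z-\epsilon,z])\,\mathrm P_T(U_2\in[z+\epsilon,z+2\epsilon]).$$
By (8) and (1), $\mathrm{EOC}_T\ge c^{\rho(u_2,u_1)+o(1)}$.

Let $\gamma>\rho(J\cap(m,\infty))$. By continuity, the configurations above with $\rho(u_2,u_1)<\gamma$ have positive prior probability. Fatou's lemma gives $R^{\rm ESP}(c)/c^\gamma\to\infty$.

(b) The lower bound is part (a). For the upper bound, note that $0<\rho(J)\le1/2$ by the first paragraph of the next proof. Fix $0<\gamma<\rho(J)$, and let $N=\lfloor c^{-2/3}\rfloor$.

Call a state *regular* if $\delta_i\sqrt{l_i}\le L^2$ for all $i$. By (5), an irregular state occurs by time $S_N$ with probability at most $CNe^{-L^2/C}\le c$. At a regular state with all counts at most $n$, where $n\ge1$, every $w_i$ is at least $1/(3L^2\sqrt n)$. Apply Lemma 2 with $r=1/(3L^4\sqrt n)$. Its interval lies in $J$ by (P1), and its hypothesis holds by (P2) with $\Lambda=L$. Thus
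$$W_i\le C(G_i+cnL^{12})\quad\text{for all }i.\tag{9}$$

Let $1\le n\le N$. On $A_n$, the alternative $i$ chosen at $S_n$ has $w_i\le n^{-1/2}$ and the largest gain, so $\max_jG_j\le C/\sqrt n$. Since $W_i>c_i$, (P1) gives $\Delta_i\le CL/\sqrt n$. If the state is regular, then (9) and $cn\le n^{-1/2}$ give $\max_jW_j\le CL^{12}/\sqrt n$. Lemma 3 now shows that $\mathrm P(A_n)\le CL^{12}/\sqrt n$.

Let $n^*$ be the largest count at $S_N$, or 1 if that is larger. Then $\mathrm P(n^*>n)\le\mathrm P(A_n)$, so $\mathrm E(n^*)^\gamma\le CL^{12}$ because $\gamma<1/2$. At $S_N$, either every $G_j$ is zero, or $n^*=N$ and $\max_jG_j\le C/\sqrt N\le Ccn^*$. Lemmas 1 and 4 and (9) give
$$R^{\rm ESP}(c)\le C\,\mathrm E\big[cn^*+(cn^*L^{12})^\gamma\big]+Cc\le Cc^\gamma L^{18}.$$
Let $\gamma\uparrow\rho(J)$. Q.E.D.

**Proof of Proposition 3.** If $V$ is constant, the expression in (1) is $t^2+(1-t)^2$ with $t=(z-x)/(y-x)$, and its minimum is $1/2$. In general, therefore, $\rho(x,y)$ is within a factor $\max_{[x,y]}V/\min_{[x,y]}V$ of $1/2$. This shows that $\rho(J)>0$ for compact $J$. Letting $y\downarrow x$ shows that $\rho(J)\le1/2$.

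Fix $x<y$, and let $\alpha(v)=(v-x)/K(x,y)$ and $\beta(v)=(y-v)/K(y,x)$. Then
$$\int_x^y\frac\alpha V\,dv=\int_x^y\frac\beta V\,dv=1,\qquad \rho(x,y)=\int_x^y\frac{\min(\alpha,\beta)}V\,dv.$$
Change variables to $t=\alpha/(\alpha+\beta)\in[0,1]$. Because $\alpha$ and $\beta$ are affine, $dt/dv=\kappa/(\alpha+\beta)^2$ for a constant $\kappa>0$. With $g(t)=(\alpha+\beta)^3/(\kappa V)-2$, the identities become
$$\int_0^1tg\,dt=\int_0^1(1-t)g\,dt=0,\qquad \rho(x,y)-\frac12=\int_0^1\min(t,1-t)\,g\,dt.$$
So $g$ is orthogonal to affine functions of $t$. Its sign is that of $(2\kappa)^{-1/3}(\alpha+\beta)-V^{1/3}$. We finish with a sign-change argument of the type in Karlin and Novikoff (1963).

Suppose that $V^{1/3}$ is convex on $[x,y]$. Either $g\equiv0$, or $\{g>0\}$ is an interval with endpoints $t_1<t_2$. Subtract from $\min(t,1-t)$ the affine function that agrees with it at $t_1$ and $t_2$. This leaves the integral unchanged. By concavity, the difference is nonnegative between those points and nonpositive outside them. Hence $\rho(x,y)\ge1/2$.

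If the smooth function $V^{1/3}$ is not convex on $J$, it is strictly concave on some $[x,y]\subset J$. Then $\{g<0\}$ is a nonempty interval and $g$ has at most two zeros. The same subtraction now gives a nonpositive integrand. It is not identically zero, because $\min(t,1-t)$ is not affine. Hence $\rho(x,y)<1/2$. Q.E.D.

**Proof of Proposition 4.** The variance functions are $u(1-u)$, $u$, and $u^2$. Their cube roots are strictly concave, which proves the first claim. For the second, fix a mean $x>m$.

- For Bernoulli samples, fix $z\in(x,1)$ and let $y\to1$. The expression in (1) tends to $\ln z/\ln x$, which is small for $z$ near 1.
- For Poisson samples, $K(x,y)=x\ln(x/y)-x+y$. With $z=\epsilon y$ and $y\to\infty$, the expression tends to $\epsilon$.
- For exponential samples, $K(x,y)=x/y-1-\ln(x/y)$. With $z=\ln y$ and $y\to\infty$, it tends to zero.

Thus $\rho(J\cap(m,\infty))=0$, and Proposition 2(a) applies. The penalty is bounded above by Lemma 1 with $S=0$. Q.E.D.

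**Proof of Proposition 5.** Let $n_i=l_i+2$. The posterior of $U_i$ is beta with parameters $n_i\mu_i\ge1$ and $n_i(1-\mu_i)\ge1$.

*Lower bound.* Let $N=\lceil2L\rceil$. With probability $(N+1)^{-k}$, the first $N$ samples of alternative 1 are successes and the first $N$ of every other alternative are failures. On this event, while all counts are at most $N$, direct integration gives
$$W_1=\frac{(\min_{j\ge2}n_j)^{-n_1}}{n_1},\qquad W_j=\frac{n_1^{-n_j}}{n_j}\quad(j\ge2).\tag{10}$$
In particular, $W_i\le2^{-n_i}$, so no count ever exceeds $N$.

A batch of $\lceil c^{-2/3}\rceil$ samples leaves a posterior standard deviation of at most $c^{1/3}$, so $G_j\ge W_j-Cc^{1/3}$. If some $j\ge1$ has $n_j\le L/(\ln L)^3$, then (10) gives
$$G_j\ge\tfrac12e^{-2L/(\ln L)^2}>2^{-L/\ln L}.$$
While such a $j$ exists, no alternative with $n_i\ge L/\ln L$ is sampled. Once none exists, (10) gives $W_i\le L^{-(1-o(1))n_i}$. Sampling requires $W_i>c_i$, so every final $n_i$ is at most $(1+o(1))L/\ln L$. The lower bound follows from
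$$\mathrm{EOC}_T\ge\mathrm P_T(U_1<\tfrac12)\,\mathrm E_T(U_2-\tfrac12)^+=2^{1-n_1-n_2}/n_2.$$

*Upper bound.* For $z\ge\mu_i$,
$$\mathrm P_t(U_i\ge z)\le e^{-n_iK(\mu_i,z)},\tag{11}$$
and symmetrically for $z\le\mu_i$. To see this, write $U_i=\Gamma/(\Gamma+\Gamma')$ with independent gamma variables. Apply the exponential Markov inequality to $(1-z)\Gamma-z\Gamma'$ with parameter $(z-\mu_i)/(z(1-z))$.

Now let $N=\lceil e^{4L/\ln L}\rceil=c^{-o(1)}$ and $r=N^{-2}$. Up to time $S_N$, each $M_i$ is at least $1/(N+2)$ from 0 and 1. Hence $|(\ln f_i)'|\le CN^2$ within $4r$ of $M_i$, and $f_i$ is flat there. Lemma 2 gives $W_i\le CG_i+c^{1-o(1)}$.

On $A_N$, the chosen alternative $i$ has $\max_jG_j\le W_i\le N^{-1/2}$. It also has $\Delta_i\le L/\sqrt N$, by (11) and Pinsker's inequality. Lemma 3 gives $\mathrm P(A_N)\le CLe^{-2L/\ln L}$, which is negligible because $2>\ln4$. The cost up to $S_N$ is at most $CcN$, which is also negligible. By Lemma 1, it remains to bound $\mathrm{EOC}_T$ uniformly outside $A_N$.

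At such a stopping state, $W_i\le c^{1-o(1)}$ for all $i$. Since $f_i$ is log-concave, Jensen's inequality gives $\ln f_i(\mu_i)\ge\int_0^1f_i\ln f_i\ge0$. The form of the beta density then gives $f_i(M_i)\ge e^{-n_iK(\mu_i,M_i)}/(CN)$, while flatness gives $W_i\ge r^2f_i(M_i)/C$. Therefore $n_iK(\mu_i,M_i)\ge\Lambda$ for all $i$, where $\Lambda=(1-o(1))L$ is deterministic.

Label the selected alternative 1 and any other alternative 2, and let $y=\mu_1>x=\mu_2$. Then $n_1K(y,x)\ge\Lambda$ and $n_2K(x,y)\ge\Lambda$. By (11),
$$\mathrm E_T(U_2-U_1)^+=\int_0^1\mathrm P_T(U_2>z)\,\mathrm P_T(U_1<z)\,dz\le e^{-F},\qquad F=\min_{x\le z\le y}\{n_2K(x,z)+n_1K(y,z)\}.$$
We must show that $F\ge(\ln4-o(1))\Lambda/\ln\Lambda$. It suffices to consider sequences of states with $F\le2\Lambda/\ln\Lambda$ along which the minimizer $z$ satisfies $(z-x)/(y-x)\to t_0\in[0,1]$.

Let $\varphi(s)=s-1-\ln s$. Since $n_2x\ge1$ and $K(x,z)\ge x\varphi(z/x)$, we have $\varphi(z/x)\le F$. Thus $z/x\le\Lambda$ for large $\Lambda$.

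The function $h(v)=(y-v)/(1-v)$ is decreasing and concave on $[x,y]$, and $K(y,z)=\int_z^yh(v)\,dv/v$. Monotonicity gives the first inequality below. The chord bound $h(v)\ge h(x)(y-v)/(y-x)$ gives the second:
$$\Lambda-F\le n_1h(x)\ln(z/x),\qquad F\ge n_1h(x)\frac{\varphi(z/y)}{1-x/y}.$$
Because $h\le1$, the first shows that $n_1\ge(1-o(1))\Lambda/\ln\Lambda$. The reflection $v\mapsto1-v$ gives the same bound for $n_2$. Dividing the two inequalities yields
$$\frac{\varphi(z/y)}{1-x/y}\le\frac{3\ln(z/x)}{\ln\Lambda}\le3.\tag{12}$$

Suppose that $t_0<1$. Since $\varphi(s)\ge(1-s)^2/2$ for $s\le1$, (12) implies $(1-x/y)/\ln(y/x)\to0$, so $x/y\to0$. It also keeps $z/y$ away from zero, so $t_0>0$. By reflection, $t_0>0$ implies $(1-y)/(1-x)\to0$ and $t_0<1$.

In every case, then, $x\to0$, $y\to1$, and $z\to t_0\in(0,1)$. Hence
$$K(x,z)+K(y,z)\to-\ln(t_0(1-t_0))\ge\ln4.$$
The bounds on $n_1$ and $n_2$ complete the proof. Q.E.D.

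**Proof of Proposition 6.** Let $H=L^{q/2}$. Write the samples as $U_i+\sqrt{\varsigma_i}\,\varepsilon_{i,j}$, with standard normal $\varepsilon_{i,j}$ independent of the parameters. Let $\mathcal E_i$ be the event that $\sum_{j\le l}\varepsilon_{i,j}^2\le2l$ for all $l$. The maximal inequality for reverse martingales gives $\mathrm P(\mathcal E_i)\ge1/2$. On $\mathcal E_i$, every sample average is within $\sqrt{2\varsigma_i}$ of $U_i$.

*(a) Termination.* If alternative $i$ were sampled forever, then almost surely $\mu_i\to U_i$ and $v_i,s_i\to0$, so (3) would force $M_i\to U_i$. But the limit of $M_i$ is $m$, some $U_j$, or some $\mu_j(l)$ with $j\ne i$. Almost surely, none of these equals $U_i$.

*(a) Lower bound.* For small $c$ the procedure takes a sample. Label the first alternative sampled 1. By (4), there is a constant $A$ such that every unsampled alternative is inactive whenever $\mu_1\ge AH$. Let $A'=2+2A(1+\eta_{1,0})$, and consider the event
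$$\mathcal E_1\cap\{H^2\le\varsigma_1\le2H^2\}\cap\{A'H\le U_1\le2A'H\}.$$
Its probability is at least $H^{-\nu}/C$. On it, $\mu_1(l)\ge AH$ for all $l\ge1$, so alternative 1 is selected and no other is sampled. The event is independent of $U_2$, and $\mathrm E(U_2-2A'H)^+\ge H^{1-\nu}/C$. Hence $\mathrm E[OC]\ge H^{1-2\nu}/C$.

*(a) Upper bound.* Let $Z_d$ be a Student variable with $d$ degrees of freedom, scaled to unit variance. For fixed $\alpha>2$ and all $d\ge\alpha$, its density at $x$ is at most $C(1+x^2/(\alpha+1))^{-(\alpha+1)/2}$. Thus
$$\mathrm E(Z_d-x)^+\le Cx^{1-\alpha}\qquad(x\ge1,\ d\ge\alpha).\tag{13}$$
If $i$ is selected and $j\ne i$, then $\mu_i-\mu_j\ge(\Delta_i+\Delta_j)/2$. Therefore
$$\mathrm{EOC}_T\le k\sum_{i\ge1}Y_i,\qquad Y_i=\sqrt{v_i}\;\mathrm E_T(Z_{\nu+l_i}-z_i/2)^+.$$
The posterior variance $v_i(l)$ is a nonnegative supermartingale with mean $\mathrm E\varsigma_i/(\eta_{i,0}+l)$. Its maximal inequality gives $\mathrm E\sup_{l\ge n}\sqrt{v_i(l)}\le C/\sqrt{1+n}$.

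Let $N=\lceil c^{-1/4}\rceil$. The event $\{l_i>N\}$ contributes at most $C/\sqrt N$ to $\mathrm EY_i$, which is negligible. If $l_i\le N$, then $\hat\sigma_i^2\ge1/(CN)$, so $s_i\ge c^{-1/3}/C$. Since $i$ is inactive at $T$, (4) gives $z_i\ge H/C$. The event $\{\nu\le l_i\le N\}$ thus contributes at most $CH^{1-2\nu}$, by (13) with $\alpha=2\nu$.

If $l_i<\nu$, then $v_i\ge1/C$. Let $M^*=\max_{j\ge0}\sup_l|\mu_j(l)|$. Since $\sqrt{v_i}=\Delta_i/z_i\le CM^*/H$, (13) with $\alpha=\nu$ gives
$$Y_i\le CH^{-\nu}M^*\,\mathbf 1\{M^*\ge H/C\}.$$
Doob's inequality gives $\mathrm P(M^*>2x)\le\sum_j\mathrm E(|U_j|-x)^+/x\le Cx^{-\nu}$ for large $x$. This case therefore also contributes at most $CH^{1-2\nu}$. Finally, $H^{1-2\nu}=L^{-q(\nu-1/2)}$.

*(b)* We may assume that $T<\infty$ almost surely, since otherwise the penalty is infinite. For a large integer $N$, consider the event that, for every $i\ge1$, $\mathcal E_i$ holds, $1/N\le\varsigma_i\le2/N$, and $m-4\le U_i\le m-3$. The prior densities show that its probability is at least $e^{-CN}$.

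On this event, all posterior means are bounded by a constant, and (2) gives $\chi_i\le C+2l_i/N$. Hence $\hat\sigma_i^2\le C$ and $\zeta(s_i)\le CH$ at all times. If every count is at least $N$, then every $\mu_i\le m-1$ and every $v_i\le C/N^2$, so $z_i\ge N/C$. These constants do not depend on $N$. Taking $N=\lceil AH\rceil$ with $A$ large makes every alternative inactive at such a state.

Sampling thus ends no later than the first time all counts reach $N$, so some alternative $i$ has $l_i\le N$ at $T$. Its posterior has at most $\nu+N$ degrees of freedom and a variance between $1/(CN^2)$ and $C$. Its density is therefore at least $e^{-CN\ln N}$ within distance 1 of $M_i$. Hence $\mathrm{EOC}_T\ge W_i\ge e^{-CN\ln N}$ on the event. Multiplying by the probability of the event proves the claim. Q.E.D.
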